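# A convex relaxation of the constrained $\ell_2-\ell_0$ problem in the plane, exact up to the optimal noise exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** We study least squares deconvolution of a two-dimensional image with a Gaussian point spread function, under the constraint that the source has at most $k$ positive spikes. Bechensteen, Blanc-Féraud and Aubert relaxed this constraint by a penalty $Q$, which gives a non-convex functional for this operator. Applying $Q$ to the eigenvalues of a lifted operator makes the functional convex. We prove that this convex relaxation returns exactly the global minimizer of the $k$-sparse problem, with no separation condition, when the noise is at most $c\,x_{\min}\lambda^{3/2}$ in the uniform norm. Here $x_{\min}$ is the smallest amplitude and $\lambda$ is the smallest eigenvalue of a Gaussian Gram matrix of the sources. The constant $c$ depends only on a bound for the local density, and not on $k$ or on the field of view. The exponent $3/2$ is optimal among all convex relaxations. The main tool is a division theorem for polynomials with double zeros, uniform as the zeros collide.

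**Keywords** inverse problems · $\ell_0$ problem · convex relaxation · super-resolution · Skoda division

## 1 Introduction

This paper deals with the constrained $\ell_2-\ell_0$ problem of single-molecule localization microscopy (SMLM), posed without a grid:

$$\min_{\mu\ge0}\ \frac12\|A\mu-d\|^2\quad\text{such that}\quad\|\mu\|_0\le k. \tag{1}$$

The unknown $\mu$ is a finite non-negative measure on $\mathbb R^2$, and $\|\mu\|_0$ is the number of points in its support. The image is $d\in L^2(\mathbb R^2)$, and

$$A\mu=\int a_z\,d\mu(z),\qquad a_z(y)=(4/\pi)^{1/2}e^{-2|y-z|^2}.$$

In high-density acquisitions, $k$ is large and the spots $a_z$ overlap. One would like to know whether the non-convex problem (1) can still be solved globally through a relaxation. Three lines of work bear on this question.

*Continuous relaxations* The $CEL0$ penalty [22] is an exact continuous relaxation of the penalized problem. For the constrained problem on a grid, Bechensteen, Blanc-Féraud and Aubert [4] computed the convex envelope for an orthogonal matrix. This produces a penalty $Q$, and they proposed $G_Q(x)=\frac12\|Ax-d\|^2+Q(x)$ for general matrices. The functional performs well in SMLM, but their algorithm is only guaranteed to reach a critical point. Global guarantees for this penalty are known under a lower restricted isometry condition [7]. That condition fails on fine grids, where neighbouring columns are almost parallel.

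*Convex methods for point sources* Total variation minimization recovers well separated spikes [6]. For a cluster of $p$ positive spikes of diameter $\Delta$ on the line, its support is stable under noise of order $\Delta^{2p-1}$, given a non-degeneracy condition [10]. In the plane the shape of the cluster matters. Poon and Peyré [19] describe the limiting certificates and prove support stability for a pair of spikes. Stability estimates for positive sources in several dimensions are given in [11,16,18]. These results bound the error of a convex estimator, but do not identify it with the solution of (1).

*Low-rank liftings* Applied to singular values, $Q$ gives the convex envelope of fixed rank approximation [2,14]. Andersson and Carlsson [1] use such envelopes on Hankel matrices to fit sums of exponentials, also in several variables, and give an a posteriori test of exactness. Cifuentes [8] proves exactness at low noise for a semidefinite relaxation of the nearest structured rank deficient matrix problem. The idea of lifting and then convexifying the rank is taken from these works. Our concern is how much noise it tolerates for many overlapping sources in the plane.

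*Contributions and outline* Section 2 defines a convex functional $F$, whose only parameter is $k$, and which equals the data term on $k$-sparse measures. To describe the main result, Theorem 4, let $d=\sum_{j=1}^kx_ja_{z_j}+w$, with at most $\ell$ sources in any disc of radius 2. Let $\lambda$ be the smallest eigenvalue of the matrix $(e^{-|z_i-z_j|^2/2})$. If

$$\|w\|_{L^\infty}\le c(\ell)\,x_{\min}\,\lambda^{3/2},$$

then $F$ and problem (1) have the same unique minimizer. The integer $\ell$ is arbitrary, and the sources may be arbitrarily close. Section 3 proves the inequality that produces the exponent $3/2$. Section 4 proves the theorem and shows that no convex relaxation admits a smaller exponent. Section 5 gives consequences for SMLM, including computation on a grid.

The result concerns a continuous image and a Gaussian point spread function, and $c(\ell)$ is not explicit. Exactness is proved under a noise bound. For a convex functional it cannot hold for all data, as Proposition 3 shows.

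*Notations and Assumption*

- $B(y,r)$ is the closed disc with centre $y$ and radius $r$. The coordinates of $z$ are $z^{(1)},z^{(2)}$.
- A finite set $Z=\{z_j\}$ is *$\ell$-regular* if every $B(y,1)$ contains at most $\ell$ of its points.
- $c$ and $C$ denote positive constants that depend only on $\ell$ and may change from line to line. For $\ell$-regular $Z$ we have $\sum_j(1+|y-z_j|)^{-3}\le C$ for all $y$.
- $D=2\ell$ and $\|f\|_{D,U}=\max_{|\gamma|\le D}\sup_U|\partial^\gamma f|$. We omit $U$ when $U=\mathbb R^2$.
- $A^*w(y)=\langle w,a_y\rangle$. Thus $\|A^*w\|_D\le C\min(\|w\|_{L^2},\|w\|_{L^\infty})$.
- $b_z(y)=(2/\pi)^{1/2}e^{-|y-z|^2}$. Then
$$\langle b_z,b_{z'}\rangle=e^{-|z-z'|^2/2},\qquad\langle a_z,a_{z'}\rangle=\langle b_z,b_{z'}\rangle^2. \tag{2}$$
- For a finite set $Z$, $\lambda=\lambda(Z)\in(0,1]$ is the smallest eigenvalue of the Gram matrix $K_Z$ of the $b_{z_j}$. The orthogonal projection onto their span is $P$, and $\eta(y)=\|(I-P)b_y\|$. This is the function used by MUSIC [20]. It vanishes exactly on $Z$.
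- $\psi$ is a fixed real Schwartz function with $\psi(0)=1$, whose Fourier transform is even, non-negative, compactly supported, and positive on $B(0,1)$.

## 2 A convex relaxation

### 2.1 The penalty $Q$ on a spectrum

For a non-increasing, non-negative, summable sequence $\sigma$, the penalty of [4, Eq. (40)] is

$$Q(\sigma)=-\frac12\sum_i\sigma_i^2+\sup_{\tau_1\ge\dots\ge\tau_k\ge0}\Big\{\sum_{i\le k}\big(\tau_i\sigma_i-\tfrac12\tau_i^2\big)+\tau_k\sum_{i>k}\sigma_i\Big\}. \tag{3}$$

The choice $\tau_i=\sigma_i$ shows that $Q\ge0$. If $\sigma_{k+1}=0$, this choice is optimal and $Q(\sigma)=0$.

To a measure $\mu\ge0$ we associate the positive trace class operator

$$X_\mu=\int b_z\otimes b_z\,d\mu(z)$$

on $L^2(\mathbb R^2)$, with eigenvalues $\sigma_1(\mu)\ge\sigma_2(\mu)\ge\cdots$. By (2),

$$\operatorname{tr}(X_\mu X_\nu)=\langle A\mu,A\nu\rangle. \tag{4}$$

This identity also holds for distributions with finite support. If $\mu=\sum_{j=1}^kx_j\delta_{z_j}$ with $x_j>0$, the non-zero eigenvalues of $X_\mu$ are those of the Gram matrix of the vectors $\sqrt{x_j}\,b_{z_j}$. Hence

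$$\lambda\min_jx_j\le\sigma_k(\mu)\le\min_jx_j. \tag{5}$$

The relaxation we study is

$$F(\mu)=\frac12\|A\mu-d\|^2+Q(\sigma(\mu)),\qquad\mu\ge0. \tag{6}$$

**Proposition 1** *$F$ is convex, and $F(\mu)=\frac12\|A\mu-d\|^2$ whenever $\|\mu\|_0\le k$.*

*Proof* If $\|\mu\|_0\le k$, then $X_\mu$ has rank at most $k$, so the penalty vanishes.

For $\tau$ as in (3) and orthonormal vectors $e_1,\dots,e_k$, put $W=\tau_kI+\sum_{i\le k}(\tau_i-\tau_k)\,e_i\otimes e_i$. By Ky Fan's maximum principle, the maximum of $\operatorname{tr}(WX_\mu)$ over the $e_i$ is $\sum_{i\le k}\tau_i\sigma_i+\tau_k\sum_{i>k}\sigma_i$. By (4), the term $-\frac12\sum\sigma_i^2$ in (3) cancels $\frac12\|A\mu\|^2$. Therefore

$$F(\mu)=\frac12\|d\|^2-\langle d,A\mu\rangle+\sup_{\tau,e}\Big\{\operatorname{tr}(WX_\mu)-\frac12\sum_{i\le k}\tau_i^2\Big\}, \tag{7}$$

which is a supremum of affine functions of $\mu$. □

### 2.2 A certificate of exactness

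**Proposition 2** *Let $\mu=\sum_{j=1}^kx_j\delta_{z_j}$ have $k$ distinct atoms with $x_j>0$, and let $R=A^*(d-A\mu)$. Suppose that*

$$|R(y)|\le\tfrac12\,\sigma_k(\mu)\,\eta(y)^2\qquad\forall y\in\mathbb R^2. \tag{8}$$

*Then for every $\nu\ge0$,*

$$F(\nu)\ge F(\mu)+\tfrac14\|A\nu-A\mu\|^2. \tag{9}$$

*In particular, $\mu$ is the unique minimizer of $F$ and the unique solution of (1).*

*Proof* Write $\sigma_k=\sigma_k(\mu)$. By (8), $\int R\,d\mu=0$, so $F(\mu)=\frac12\|d\|^2-\frac12\|A\mu\|^2$. The operator $W=X_\mu+\sigma_k(I-P)$ is admissible in (7), with $\tau_i=\sigma_i(\mu)$. Using (4), we get

$$F(\nu)-F(\mu)\ge\int(\sigma_k\eta^2-R)\,d\nu\ge\frac{\sigma_k}2\int\eta^2\,d\nu.$$

Expanding the square in (6) and using $Q\ge0$, we also get

$$F(\nu)-F(\mu)\ge\frac12\|A\nu-A\mu\|^2-\int R\,d\nu\ge\frac12\|A\nu-A\mu\|^2-\frac{\sigma_k}2\int\eta^2\,d\nu.$$

The sum of these inequalities gives (9). The last statement follows from Proposition 1 and the injectivity of $A$ on finite measures. □

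At a critical point of (1) with $k$ atoms, $R$ and $\nabla R$ vanish on the support. To obtain (8) we must therefore compare functions with double zeros to $\eta^2$.

## 3 Functions with double zeros in the plane

Throughout this section $Z$ is $\ell$-regular. We write $Z_y=Z\cap B(y,1)$ and $\delta(y)=\min(1,\operatorname{dist}(y,Z))$.

### 3.1 Preliminary results

**Lemma 1 (Kergin interpolation [17])** *Let $u_0,\dots,u_m\in B(y,1)$, with $m\le D$ and repetitions allowed, and let $f$ be smooth. There is a polynomial $p$ of degree at most $m$ such that $p=f$ at every node and $\nabla p=\nabla f$ at every repeated node. Its coefficients in powers of $z-y$ are bounded by $C\|f\|_{D,B(y,1)}$.*

Indeed, with $\Sigma_i$ the standard $i$-simplex,

$$p(z)=\sum_{i=0}^m\int_{\Sigma_i}f^{(i)}(t_0u_0+\dots+t_iu_i)(z-u_0,\dots,z-u_{i-1})\,dt,$$

and $f(z)-p(z)$ is the term of index $m+1$, taken with $u_{m+1}=z$.

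**Lemma 2** *If a smooth function $f$ vanishes on $Z_y$, then $|f(y)|\le C\|f\|_{D,B(y,1)}\,\eta(y)$.*

*Proof* Each point of $Z$ has at most $\ell-1$ others within distance 1. Greedy colouring therefore splits $Z\setminus Z_y$ into at most $\ell$ classes, each 1-separated. Let $Y$ be one class together with $y$. It is still 1-separated.

For a large absolute constant $T$, the off-diagonal entries in each row of $(\psi(T(u-v)))_{u,v\in Y}$ have absolute sum at most $1/2$. So there are coefficients $|t_u|\le2$ such that $\chi_Y=\sum_{u\in Y}t_u\psi(T(\cdot-u))$ equals 1 at $y$ and 0 on the rest of $Y$. Moreover $|\chi_Y|\le C$.

Let $p$ interpolate $f$ on $Z_y\cup\{y\}$ as in Lemma 1, and set

$$\tilde f=p\;\psi(\cdot-y)\prod_Y\chi_Y.$$

Then $\tilde f$ vanishes on $Z$, $\tilde f(y)=f(y)$, and $\|\tilde f\|_{L^2}\le C\|f\|_{D,B(y,1)}$. Its Fourier transform is supported in $B(0,C)$. Dividing by the Fourier transform of $b_0$, we can write $\tilde f(z)=\langle g,b_z\rangle$ with $\|g\|\le C\|\tilde f\|_{L^2}$. Since $g$ is orthogonal to every $b_{z_j}$,

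$$|f(y)|=|\langle g,(I-P)b_y\rangle|\le\|g\|\,\eta(y).\qquad\square$$

Let $(g_j)$ be the basis dual to $(b_{z_j})$ in their span, so that $\|g_j\|^2=(K_Z^{-1})_{jj}\le1/\lambda$. The functions $L_j(z)=\langle g_j,b_z\rangle$ satisfy

$$L_j(z_j)=1,\qquad L_j(z_i)=0\ \ (i\ne j),\qquad\|L_j\|_D\le C\lambda^{-1/2}. \tag{10}$$

**Lemma 3** *$\delta(y)\le C\lambda^{-1/2}\eta(y)$ for all $y$.*

*Proof* The function $1-\sum_{z_j\in Z_y}L_j$ vanishes on $Z_y$. So do the functions $(z-z_j)^{(n)}L_j(z)$, for $z_j\in Z_y$ and $n=1,2$. By Lemma 2 and (10),

$$\Big|1-\sum_{z_j\in Z_y}L_j(y)\Big|+\sum_{z_j\in Z_y}|y-z_j|\,|L_j(y)|\le C\lambda^{-1/2}\eta(y).$$

By the triangle inequality, the left side is at least $\delta(y)$. □

If $R$ has double zeros on $Z$, Taylor's formula and Lemma 3 give $|R|\le C\lambda^{-1}\|R\|_D\,\eta^2$. The next section replaces $\lambda^{-1}$ by $\lambda^{-1/2}$.

### 3.2 A uniform division theorem

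We use the following case of Skoda's $L^2$ division theorem. Integrals are taken with respect to Lebesgue measure on $\mathbb C^2$.

**Theorem 1 ([21, Théorème 1])** *Let $\varphi$ be plurisubharmonic on $\mathbb C^2$, let $\epsilon>0$, and let $p$ be entire with*

$$J=\int|p|^2|z|^{-4-2\epsilon}e^{-\varphi}<\infty.$$

*Then $p=z^{(1)}q_1+z^{(2)}q_2$, where $q_1,q_2$ are entire and*

$$\int(|q_1|^2+|q_2|^2)\,|z|^{-2-2\epsilon}e^{-\varphi}\le(1+1/\epsilon)\,J.$$

For a polynomial $p$, let $[p]$ be the largest modulus of its coefficients.

**Theorem 2** *Let $V\subset B(0,2)$ have at most $\ell$ points, with $0\in V$. Let $p$ be a real polynomial of degree at most $D$ such that $p$ and $\nabla p$ vanish on $V$. Then*

$$p=z^{(1)}q_1+z^{(2)}q_2,$$

*where $q_1,q_2$ are real polynomials of degree at most $D$ that vanish on $V$ and satisfy $[q_n]\le C[p]$.*

The content of the theorem is that $C$ stays bounded when points of $V$ collide. It is a quantitative relative of the containment $I^{(2)}\subset\mathfrak mI$ studied by Eisenbud and Mazur [13]. The use of multiplier ideals and Skoda-type theorems for such containments goes back to [12,23].

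*Proof* Assume $[p]=1$ and write $V=\{0,v_1,\dots,v_m\}$. Fix $0<\Delta\le1/3$ with $|v_i|\ge\Delta$ for all $i$. We first obtain the bound $C\log(1/\Delta)$ and then remove the logarithm.

**1) The weight.** Put $\epsilon=1/(4D\log(1/\Delta))$. Then $2\epsilon D\le\frac12$, $4\epsilon m\le\frac12$ and $\Delta^{-4\epsilon m}\le e^{1/2}$. The function

$$\varphi=(1-\epsilon)\log|p|^2+2\epsilon\sum_{i=1}^m\log|z-v_i|^2+\log(1+|z|^2)$$

is plurisubharmonic, and

$$J=\int|p|^{2\epsilon}\,|z|^{-4-2\epsilon}\,(1+|z|^2)^{-1}\prod_i|z-v_i|^{-4\epsilon}.$$

For $|z|\ge4$ the integrand is at most $C|z|^{-11/2}$, so this region contributes at most $C$. For $|z|\le4$ we have $|p(z)|\le C|z|^2$, and the integrand is at most $C|z|^{-4+2\epsilon}\prod_i|z-v_i|^{-4\epsilon}$.

The mean of the last product over any ball $\{|z|\le r\}$ is at most $C$. If $r\le\Delta/2$, the product is pointwise at most $(\Delta/2)^{-4\epsilon m}$. If $r>\Delta/2$, Hölder's inequality bounds its mean by the largest of the means of $|z-v_i|^{-4\epsilon m}$, which is at most $Cr^{-4\epsilon m}\le C$.

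The shell $r/2<|z|\le r$ thus contributes at most $Cr^{2\epsilon}$. Summing over $r=4,2,1,\frac12,\dots$ gives $J\le C/\epsilon$.

**2) The quotients.** Theorem 1 provides entire $q_1,q_2$ with

$$\int|q_n|^2\,|z|^{-2-2\epsilon}e^{-\varphi}\le C\epsilon^{-2}. \tag{11}$$

The weight in (11) is at least $c(1+|z|)^{-2D-5}$. Monomials are orthogonal for this radial weight, and only those of degree at most $D$ have finite norm. Hence $q_n$ is a polynomial of degree at most $D$, and $[q_n]\le C/\epsilon\le C\log(1/\Delta)$.

Near $v_i$ we have $p(z)=O(|z-v_i|^2)$. The weight in (11) is then at least a positive multiple of

$$|z-v_i|^{-4(1-\epsilon)}\,|z-v_i|^{-4\epsilon}=|z-v_i|^{-4},$$

which is not locally integrable in $\mathbb C^2$. This forces $q_n(v_i)=0$. Also $q_n(0)=\partial_np(0)=0$. Since $p$ and $V$ are real, we may replace the coefficients of $q_n$ by their real parts.

**3) Removing the logarithm.** Let $\Phi(\Delta)$ be the best constant in the theorem among sets $V$ whose non-zero points satisfy $|v_i|\ge\Delta$. The degrees and the number of points are bounded, so $\Phi$ is defined by a first-order formula over the reals. By the Tarski–Seidenberg theorem, it is semi-algebraic.

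Near $0^+$, a semi-algebraic function is either zero or asymptotic to a non-zero multiple of a rational power of $\Delta$ [5]. We have shown that $\Phi(\Delta)\le C\log(1/\Delta)$, which excludes negative powers. Since $\Phi$ is non-increasing, it is bounded. □

### 3.3 The main inequality

**Theorem 3** *Let $Z\subset\mathbb R^2$ be $\ell$-regular, and let $R$ be a smooth function such that $R$ and $\nabla R$ vanish on $Z$. Then*

$$|R(y)|\le C\lambda^{-1/2}\,\|R\|_D\,\eta(y)^2\qquad\forall y\in\mathbb R^2.$$

*Proof* By Lemma 3 it suffices to prove

$$|R(y)|\le C\|R\|_D\,\delta(y)\,\eta(y). \tag{12}$$

If $Z_y$ is empty, then $\delta(y)=1$ and this is Lemma 2. Otherwise let $z_j$ be a point of $Z$ nearest to $y$. Apply Lemma 1 with each point of $Z_y$ taken twice and $y$ taken once. We get a polynomial $p$ of degree at most $D$, with double zeros on $Z_y$ and with $p(y)=R(y)$. Its coefficients in powers of $z-z_j$ are at most $C\|R\|_D$.

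Theorem 2, with the origin moved to $z_j$, gives

$$R(y)=\sum_{n=1}^2(y-z_j)^{(n)}q_n(y),$$

where $q_n$ vanishes on $Z_y$ and $\|q_n\|_{D,B(y,1)}\le C\|R\|_D$. Lemma 2 applied to each $q_n$ yields (12). □

## 4 Exactness of the relaxation

It remains to find a critical point of (1) whose residual is uniformly small. The energy of the noise may grow with the field of view, so we need local estimates.

### 4.1 Preliminary results

Let $Z$ be $\ell$-regular. If $|y_j-z_j|\le s\le1$ for all $j$, then

$$\Big\|\sum_j\alpha_j(b_{y_j}-b_{z_j})\Big\|^2+\Big\|\sum_j\alpha_j(a_{y_j}-a_{z_j})\Big\|^2\le Cs^2\sum_j\alpha_j^2. \tag{13}$$

This follows from Schur's test, since the entries of both Gram matrices are bounded by $Cs^2e^{-|z_i-z_j|}$.

Join two points of $Z$ when their distance is at most $1/\ell$, and call the connected components *clusters*. A connected set of $\ell+1$ points would lie in a unit disc. Each cluster $\Gamma$ therefore has at most $\ell$ points and diameter less than 1. Choose $z_\Gamma\in\Gamma$, and let $U_\Gamma$ be the $1/(3\ell)$-neighbourhood of $\Gamma$. Write $r_{\Gamma\Gamma'}=|z_\Gamma-z_{\Gamma'}|$.

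Let $\mathcal T$ be the space of distributions

$$h(f)=\sum_j\big(\alpha_jf(z_j)+\beta_j\cdot\nabla f(z_j)\big),\qquad\alpha_j\in\mathbb R,\ \beta_j\in\mathbb R^2.$$

It is the direct sum of the subspaces $\mathcal T_\Gamma$ of elements supported in $\Gamma$, and we write $h=\sum_\Gamma h_\Gamma$. For $h\in\mathcal T_\Gamma$, put $|h|=\max_{|\gamma|\le D}|h((z-z_\Gamma)^\gamma)|$.

**Lemma 4**

*(a) For $h\in\mathcal T_\Gamma$ and smooth $f$, $|h(f)|\le C|h|\,\|f\|_{D,U_\Gamma}$.*

*(b) For $h\in\mathcal T_\Gamma$, $h'\in\mathcal T_{\Gamma'}$ and $|\gamma|\le D$,*
$$|\langle Ah,Ah'\rangle|\le C|h||h'|e^{-2r_{\Gamma\Gamma'}},\qquad|\partial^\gamma A^*Ah(y)|\le C|h|e^{-|y-z_\Gamma|}.$$

*(c) For $h\in\mathcal T$, $\|Ah\|^2\ge c\sum_\Gamma|h_\Gamma|^2$. The same holds with $b_z$ in place of $a_z$.*

*Proof* For (a), multiply $f$ by a cut-off function that equals 1 near $\Gamma$, is supported in $U_\Gamma$, and has $\|\cdot\|_D\le C$. Then replace the product by its interpolant from Lemma 1, with every point of $\Gamma$ doubled. Neither step changes $h(f)$. Part (b) follows by applying (a) to the kernel $e^{-|z-z'|^2}$ and its derivatives, in one or both variables.

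For (c) we follow Ingham's method [15]. For $T\ge1$, let $B_T(h,h')$ be the value of $h\otimes h'$ on $\psi(T(z-z'))$. Then

$$B_T(h,h)=(2\pi T)^{-2}\int|\hat h(\xi)|^2\,\hat\psi(\xi/T)\,d\xi.$$

Consider all $h\in\mathcal T_\Gamma$ with $|h|=1$, over all possible clusters. By (a), the entire functions $\xi\mapsto h(e^{-i\xi\cdot(z-z_\Gamma)})$ are locally uniformly bounded on $\mathbb C^2$. Each has a derivative of order at most $D$ with modulus 1 at the origin. Any locally uniform limit is therefore non-zero, and cannot vanish on the real unit disc. Montel's theorem gives $\int_{B(0,1)}|\hat h|^2\ge c$. Consequently

$$B_T(h_\Gamma,h_\Gamma)\ge cT^{-2}|h_\Gamma|^2.$$

If $\Gamma\ne\Gamma'$, then $|z-z'|\ge c(1+r_{\Gamma\Gamma'})$ on $U_\Gamma\times U_{\Gamma'}$. By (a) in both variables and the rapid decay of the derivatives of $\psi$,

$$|B_T(h_\Gamma,h_{\Gamma'})|\le CT^{-3}(1+r_{\Gamma\Gamma'})^{-3}|h_\Gamma||h_{\Gamma'}|.$$

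The constants in these two bounds do not depend on $T$. Fixing $T=T(\ell)$ large gives $B_T(h,h)\ge c\sum_\Gamma|h_\Gamma|^2$. Finally, $\hat\psi(\cdot/T)$ has compact support, so it is bounded by $C|\hat a_0|^2$ and by $C|\hat b_0|^2$. Plancherel's theorem concludes the proof. □

The next lemma controls the linearized critical point equations.

**Lemma 5** *Let $\mu=\sum_{j=1}^kx_j\delta_{z_j}$, with $x_j>0$ and $Z$ $\ell$-regular, and let $R$ be a smooth function satisfying (8). For $h,h'\in\mathcal T$ put*

$$S(h,h')=\sum_j\frac1{x_j}\,\beta_j'\cdot\nabla^2R(z_j)\beta_j.$$

*For every smooth $f$ there is a unique $h\in\mathcal T$ such that*

$$\langle Ah,Ah'\rangle-S(h,h')=h'(f)\qquad\forall h'\in\mathcal T. \tag{14}$$

*It satisfies*

$$\|A^*Ah\|_D\le C\|f\|_D,\qquad|\beta_j|\le C\lambda^{-1}\|f\|_D,\qquad|\alpha_j|\le C\lambda^{-3/2}\|f\|_D. \tag{15}$$

*Proof* **1) Positivity.** Let $u_j=(I-P)(\beta_j\cdot\nabla_zb_z)|_{z=z_j}$. Expanding (8) at $z_j$ in the direction $\beta_j$ gives $|\beta_j\cdot\nabla^2R(z_j)\beta_j|\le\sigma_k\|u_j\|^2$. Moreover,

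$$(I-P)X_hP=\sum_j\frac{u_j}{\sqrt{x_j}}\otimes\sqrt{x_j}\,b_{z_j},$$

and the Gram matrix of the $\sqrt{x_j}\,b_{z_j}$ is at least $\sigma_kI$. The self-adjoint operator $X_h$ contains this block and its adjoint, which are orthogonal for the Hilbert–Schmidt product. By (4),

$$\|Ah\|^2=\|X_h\|_{HS}^2\ge2\sigma_k\sum_j\frac{\|u_j\|^2}{x_j}\ge2|S(h,h)|. \tag{16}$$

The form in (14) is thus positive definite, which proves existence and uniqueness.

**2) Localization.** Give each $\mathcal T_\Gamma$ the Hilbert norm $\|A\cdot\|$, which is uniformly equivalent to $|\cdot|$ by Lemma 4. On the orthogonal direct sum of these spaces, (14) reads $Mh=g$, where $\|g_\Gamma\|\le C\|f\|_D$. By (16) and Lemma 4(c), $M\ge cI$. Since $S$ is block diagonal, the off-diagonal blocks of $M$ have norm at most $Ce^{-2r_{\Gamma\Gamma'}}$.

We use the conjugation argument of Combes and Thomas [9]. Fix a cluster $\Gamma_0$. For $0<\epsilon\le1$, let $E$ multiply the component in $\mathcal T_\Gamma$ by $e^{-\epsilon r_{\Gamma\Gamma_0}}$. The diagonal blocks of $EME^{-1}-M$ vanish, and the others have norm at most

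$$C(e^{\epsilon r_{\Gamma\Gamma'}}-1)e^{-2r_{\Gamma\Gamma'}}\le C\epsilon\,e^{-r_{\Gamma\Gamma'}}.$$

Schur's test gives $\|EME^{-1}-M\|\le C\epsilon$. For a small $\epsilon=\epsilon(\ell)$, the inverse of $EME^{-1}$ therefore has norm at most $C$. Hence

$$|h_{\Gamma_0}|\le C\|Eh\|\le C\|Eg\|\le C\|f\|_D\Big(\sum_\Gamma e^{-2\epsilon r_{\Gamma\Gamma_0}}\Big)^{1/2}\le C\|f\|_D.$$

This holds for every $\Gamma_0$, and Lemma 4(b) gives the first bound in (15).

**3) The coefficients.** Let $\Gamma$ contain $z_j$. The function $L_j^2$ has a double zero at every other point of $Z$. Therefore

$$\beta_j^{(n)}=h_\Gamma\big((z-z_j)^{(n)}L_j^2\big),\qquad\alpha_j=h_\Gamma(L_j^2)-2\beta_j\cdot\nabla L_j(z_j).$$

The other two bounds follow from Lemma 4(a) and (10). □

### 4.2 The main result

**Theorem 4** *For every $\ell\ge1$ there are $c_\ell,C_\ell>0$ with the following property. Let $k\ge1$, and let $\mu_0=\sum_{j=1}^kx_j\delta_{z_j}$ have distinct atoms, at most $\ell$ of them in any disc of radius 2, with $x_{\min}=\min_jx_j>0$. Let $\lambda=\lambda(\{z_j\})$ and $d=A\mu_0+w$ with $w\in L^2(\mathbb R^2)$. Assume that*

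$$\omega:=\|A^*w\|_{2\ell}\le c_\ell\,x_{\min}\,\lambda^{3/2}. \tag{17}$$

*Then the convex functional $F$ has a unique minimizer $\hat\mu$, and $\hat\mu$ is the unique solution of (1). It has exactly $k$ atoms, $\hat\mu=\sum_j\hat x_j\delta_{\hat z_j}$, it satisfies (8) and (9), and*

$$|\hat z_j-z_j|\le C_\ell\frac{\omega}{x_j\lambda},\qquad|\hat x_j-x_j|\le C_\ell\frac{\omega}{\lambda^{3/2}}. \tag{18}$$

*Proof* We switch on the noise gradually. For $t\in[0,1]$ we seek $\mu_t=\sum_jx_j(t)\delta_{z_j(t)}$ such that $R_t=A^*(A\mu_0+tw-A\mu_t)$ satisfies

$$R_t(z_j(t))=0,\qquad\nabla R_t(z_j(t))=0\qquad(1\le j\le k). \tag{19}$$

For a small $\kappa=\kappa(\ell)\le1$, consider the conditions

$$|x_j(t)-x_j|\le\tfrac12x_{\min},\qquad|z_j(t)-z_j|\le\kappa\lambda^{1/2},\qquad\|R_t\|_D\le\kappa\,x_{\min}\lambda^{3/2}. \tag{20}$$

**1) Conditions (19) and (20) imply the certificate.** The points move by at most 1, so $Z_t=\{z_j(t)\}$ is $\ell$-regular. By (13),

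$$\Big\|\sum_j\alpha_jb_{z_j(t)}\Big\|\ge(1-C\kappa)\,\lambda^{1/2}\Big(\sum_j\alpha_j^2\Big)^{1/2}.$$

For small $\kappa$, the points are therefore distinct and $\lambda(Z_t)\ge\lambda/4$. By (5), $\sigma_k(\mu_t)\ge x_{\min}\lambda/8$. Let $\eta_t$ be the function $\eta$ of $Z_t$. Theorem 3 gives

$$|R_t|\le C\kappa\,x_{\min}\lambda\,\eta_t^2\le\tfrac12\sigma_k(\mu_t)\,\eta_t^2,$$

once $\kappa$ is small enough. We fix such a $\kappa$. Then (8) holds for $\mu_t$ and $R_t$.

**2) Continuation.** Let $h$ be the distribution on $Z_t$ with coefficients $\alpha_j=\dot x_j(t)$ and $\beta_j=x_j(t)\dot z_j(t)$. Then $\dot R_t=A^*w-A^*Ah$. Differentiating (19) gives

$$\dot R_t(z_j(t))=0,\qquad\nabla\dot R_t(z_j(t))+\frac{\nabla^2R_t(z_j(t))\,\beta_j}{x_j(t)}=0.$$

This is the system (14) with $f=A^*w$. By step 1 and Lemma 5, the Jacobian of (19) with respect to the amplitudes and positions is invertible at every solution satisfying (20). The implicit function theorem therefore gives a $C^1$ branch starting from $\mu_0$, where $R_0=0$. As long as (20) holds, (15) gives

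$$|\dot x_j(t)|\le\frac{C\omega}{\lambda^{3/2}},\qquad|\dot z_j(t)|\le\frac{C\omega}{x_j\lambda},\qquad\|\dot R_t\|_D\le C\omega. \tag{21}$$

Choose $c_\ell$ so small that, by (17), these three bounds are at most half of the corresponding right sides in (20).

Suppose the branch satisfies (20) on $[0,t^*)$ with $t^*\le1$. By (21) it has a limit at $t^*$. This limit solves (19) and satisfies (20) strictly, so the implicit function theorem extends the branch. Hence the branch reaches $t=1$.

By step 1 and Proposition 2, $\hat\mu=\mu_1$ is the unique minimizer of $F$ and of (1). Integrating (21) gives (18). □

### 4.3 An example with three sources

The exponent in (17) is a limit of problem (1) itself.

**Proposition 3** *Let $k=\ell=3$. There are sources $\mu_0$ with unit amplitudes and arbitrarily small $\lambda$, and data $d=A\mu_0+w$ with $\|w\|_{L^\infty}+\|w\|_{L^2}\le C\lambda^{3/2}$, for which the solution set of (1) is non-empty and not convex. No convex functional of $\mu$ then has the same minimizers as (1). In particular, the exponent $3/2$ cannot be lowered for any convex relaxation.*

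*Proof* Place unit masses at the vertices of an equilateral triangle inscribed in the circle $|z|=\rho$. Then $\lambda=1-e^{-3\rho^2/2}\sim\frac32\rho^2$ as $\rho\to0$. Let $\nu$ be the uniform measure of mass 3 on this circle, and let $d=A\nu$. The moments of $\nu$ and $\mu_0$ agree up to order 2. By Taylor's formula, $w=A(\nu-\mu_0)$ is $O(\rho^3)$ in both norms.

Problem (1) has a solution. Indeed, $\|A\mu\|^2\ge\sum x_j^2$ bounds the amplitudes along a minimizing sequence. After passing to a subsequence, each atom converges or escapes to infinity. The images converge weakly to the image of a feasible measure, and the norm is weakly lower semi-continuous.

Every solution has residual at most $\|w\|_{L^2}=O(\rho^3)$. On the other hand,

$$d=3a_0+\tfrac34\rho^2(\partial_1^2+\partial_2^2)a_0+O(\rho^3),$$

so $d$ is at distance at least $c\rho^2$ from the multiples of $a_0$. For small $\rho$, every solution therefore has an atom away from the origin. Since $d$ is radial, the four quarter-turn rotations of a solution are solutions. Their average has at least four atoms and is not feasible. □

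## 5 Application to 2D single-molecule localization microscopy

*The noise condition* Since $\omega\le C\|w\|_{L^\infty}$, condition (17) is ensured by a pointwise bound on the noise. Suppose that $w$ is constant on each of $N$ pixels, with centred Gaussian values of variance $s^2$, and vanishes elsewhere. A union bound gives $\|w\|_{L^\infty}\le2s\sqrt{\log N}$ with probability at least $1-2/N$. For given $\ell$, $\lambda$ and $x_{\min}$, enlarging the field of view thus costs only a factor $\sqrt{\log N}$.

The quantity $\lambda$ also has a lower bound that involves only nearby molecules.

**Corollary 1** *If $Z$ is $\ell$-regular, then*

$$\lambda\ge c\,\min_j\prod_{i\ne j}\min(1,|z_i-z_j|)^2.$$

*Proof* Let $h=\sum\alpha_j\delta_{z_j}$, and let $\Gamma$ contain $z_j$. Apply $h_\Gamma$ to the product of the linear functions $(z-z_i)\cdot(z_j-z_i)/|z_j-z_i|$ over $z_i\in\Gamma\setminus\{z_j\}$. This gives

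$$|\alpha_j|\prod_{z_i\in\Gamma\setminus\{z_j\}}|z_i-z_j|\le C|h_\Gamma|.$$

Square, sum over $j$, and use Lemma 4(c) with $b_z$. □

For example, let the molecules form groups of at most $p$, with distances at least $\Delta\le1$ inside a group and at least 1 between groups. Then $\lambda\ge c\Delta^{2p-2}$. For pairs, the relaxation is exact up to noise of order $x_{\min}\Delta^3$, however many pairs there are. In general, the position error in (18) is $O(\omega\Delta^{-(2p-2)}/x_j)$. This is the power of $\Delta$ in the minimax rate for a cluster on the line [3]. For aligned groups with $p\ge3$, condition (17) is stronger than the level $\Delta^{2p-1}$ of [10]. Proposition 3 shows that (17) is optimal as a power of $\lambda$, and makes no claim for each individual shape.

*Computation on a grid* On a finite grid $\Omega$, the functional (6) becomes the finite-dimensional convex function

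$$F(x)=\frac12\|Ax-d\|^2+Q\Big(\operatorname{eig}\big(K_\Omega^{1/2}\operatorname{diag}(x)K_\Omega^{1/2}\big)\Big),\qquad x\in\mathbb R^\Omega_{\ge0}.$$

Replacing $K_\Omega$ by the identity gives back $G_Q$. The value of $F$ is obtained from one eigenvalue decomposition and the formula for $Q$ in [4]. A grid minimizer need not be $k$-sparse, but its image converges to that of the global solution of (1).

**Corollary 2** *Under the assumptions of Theorem 4, suppose that every $\hat z_j$ is within distance $s\le1$ of $\Omega$. If $\nu$ minimizes $F$ up to an error $\epsilon$ among non-negative measures on $\Omega$, then*

$$\|A\nu-A\hat\mu\|^2\le4\epsilon+Cs^2\sum_j\hat x_j^2.$$

*Proof* Let $\nu'$ be obtained by moving each atom of $\hat\mu$ to a nearest grid point. By (13), $\|A\nu'-A\hat\mu\|^2\le Cs^2\sum\hat x_j^2$. Let $R$ and $\eta$ be the functions associated with $\hat\mu$. Since $\eta(y)\le\|b_y-b_{\hat z_j}\|\le|y-\hat z_j|$, the bounds (8) and (5) give $|\int R\,d\nu'|\le\frac12s^2\sum\hat x_j^2$. As $\nu'$ is $k$-sparse,

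$$F(\nu')-F(\hat\mu)=\frac12\|A\nu'-A\hat\mu\|^2-\int R\,d\nu'\le Cs^2\sum_j\hat x_j^2.$$

Combine $F(\nu)\le F(\nu')+\epsilon$ with (9). □

## 6 Conclusion

The penalty $Q$ was derived in [4] for orthogonal columns. Applied to the spectrum of $X_\mu$, it convexifies the constrained problem for Gaussian deconvolution, whose columns can be arbitrarily coherent. In the plane, the resulting functional has the same unique minimizer as the $k$-sparse problem under noise of order $x_{\min}\lambda^{3/2}$, at any bounded density and for any number of molecules. No convex relaxation admits a smaller exponent.

The exponent comes from Theorem 2, whose proof uses the non-integrability of $|z|^{-4}$ in $\mathbb C^2$. Whether $3/2$ remains the right exponent in three dimensions is left open, as is an explicit value for $c_\ell$.

## References

1. Andersson, F., Carlsson, M.: Fixed-point algorithms for frequency estimation and structured low rank approximation. arXiv:1601.01242 (2016)
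2. Andersson, F., Carlsson, M., Olsson, C.: Convex envelopes for fixed rank approximation. Optimization Letters **11**(8), 1783–1795 (2017)
3. Batenkov, D., Goldman, G., Yomdin, Y.: Super-resolution of near-colliding point sources. Information and Inference **10** (2021)
4. Bechensteen, A., Blanc-Féraud, L., Aubert, G.: A continuous relaxation of the constrained $\ell_2-\ell_0$ problem. Journal of Mathematical Imaging and Vision **63** (2021)
5. Bochnak, J., Coste, M., Roy, M.F.: Real Algebraic Geometry. Springer (1998)
6. Candès, E.J., Fernandez-Granda, C.: Towards a mathematical theory of super-resolution. Communications on Pure and Applied Mathematics **67** (2014)
7. Carlsson, M., Gerosa, D., Olsson, C.: An unbiased approach to compressed sensing. arXiv:1806.05283 (2018)
8. Cifuentes, D.: A convex relaxation to compute the nearest structured rank deficient matrix. arXiv:1904.09661 (2019)
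9. Combes, J.M., Thomas, L.: Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Communications in Mathematical Physics **34** (1973)
10. Denoyelle, Q., Duval, V., Peyré, G.: Support recovery for sparse super-resolution of positive measures. Journal of Fourier Analysis and Applications **23** (2017)
11. Eftekhari, A., Bendory, T., Tang, G.: Stable super-resolution of images: a theoretical study. arXiv:1805.09513 (2018)
12. Ein, L., Lazarsfeld, R., Smith, K.E.: Uniform bounds and symbolic powers on smooth varieties. Inventiones Mathematicae **144** (2001)
13. Eisenbud, D., Mazur, B.: Evolutions, symbolic squares, and Fitting ideals. Journal für die reine und angewandte Mathematik **488** (1997)
14. Grussler, C., Rantzer, A., Giselsson, P.: Low-rank optimization with convex constraints. IEEE Transactions on Automatic Control **63** (2018)
15. Ingham, A.E.: Some trigonometrical inequalities with applications to the theory of series. Mathematische Zeitschrift **41** (1936)
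16. Kurmanbek, B., Robeva, E.: Multivariate super-resolution without separation. arXiv:2210.09979 (2022)
17. Micchelli, C.A.: A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation. Rocky Mountain Journal of Mathematics **10** (1980)
18. Morgenshtern, V.I., Candès, E.J.: Super-resolution of positive sources: the discrete setup. arXiv:1504.00717 (2015)
19. Poon, C., Peyré, G.: Multi-dimensional sparse super-resolution. arXiv:1709.03157 (2017)
20. Schmidt, R.: Multiple emitter location and signal parameter estimation. IEEE Transactions on Antennas and Propagation **34** (1986)
21. Skoda, H.: Application des techniques $L^2$ à la théorie des idéaux d'une algèbre de fonctions holomorphes avec poids. Annales scientifiques de l'École Normale Supérieure (4) **5**, 545–579 (1972)
22. Soubies, E., Blanc-Féraud, L., Aubert, G.: A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. SIAM Journal on Imaging Sciences **8**(3), 1607–1639 (2015)
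23. Takagi, S., Yoshida, K.: Generalized test ideals and symbolic powers. Michigan Mathematical Journal **57** (2008)
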